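# A Short Proof of Exact Multi-scale Low Rank Matrix Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Ong and Lustig that a convex program exactly separates incoherent block-wise low rank matrices. The hypothesis, including its constant 1/2, is unchanged. The proof compares objective values directly and uses only the singular value decomposition and the duality between the nuclear and spectral norms. It needs neither a dual certificate nor a proof that the tangent spaces are independent. It also avoids a projection inequality that the original proof uses and that fails in general. As by-products, we obtain linear growth of the objective away from its minimizer and an error bound for perturbed data.

## I. Introduction

Data matrices are often superpositions of parts with different kinds of structure, and convex optimization can often separate those parts. The best known example is the low rank + sparse decomposition of Chandrasekaran et al. [1] and Candès et al. [2]. Ong and Lustig [3] extended it to any number of components, each of low rank on the blocks of its own partition. Their main result [3, Theorem V.1] guarantees exact recovery when, at every scale, a weighted sum of coherence parameters is below 1/2.

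The proof in [3] has four stages. It shows that the tangent spaces of the components are independent, derives an optimality criterion in terms of a dual certificate, defines the certificate by a linear system, and bounds its correction terms by a recursion.

In this paper, we replace all four stages by one observation. Take a matrix of spectral norm at most one that attains the nuclear norm of a perturbation. Overwriting its tangent part with the sign of the true component produces a subgradient. The two matrices differ by a tangent matrix, and the difference has norm at most two because both lie in the unit ball. Applying the definition of coherence to this difference and summing over the scales proves the theorem.

Section II describes the model, Section III states the theorem, and Section IV gives a consequence for perturbed data. The proof of the theorem is in Appendix A.

### Related work

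The earlier proofs that we know for these coherence parameters follow the certificate construction of Chandrasekaran et al. [1], who treated two scales under the condition $\mu_{12}\mu_{21}<1/6$. Ong and Lustig [3] combine that construction with an optimality lemma of Wright et al. [4]. Li et al. [5] adapt it to $L$ reshuffled low rank components under the condition $\max_{i\ne j}\mu_{ij}<1/(3L-2)$. Hsu et al. [6] analyze two scales with different incoherence parameters.

Our plan comes instead from the null space argument for $\ell_1$ minimization of Donoho and Huo [7]. The closest version is that of Donoho and Kutyniok [8], who bound joint concentration by cluster coherence. Do [9] extends it to several components. Null space conditions for the nuclear norm appear in Oymak and Hassibi [10], Oymak et al. [11] and Juditsky et al. [12]. The block diagonal subgradient that we use is standard [13], and testing against it is also the method of [12, Lemma 3.1]. The step we add is to write the loss in the subgradient inequality as a pairing with a single tangent matrix of norm at most two (Lemma A.1).

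## II. Problem Formulation and Convex Relaxation

We use the model of [3]. Matrices may be real or complex, $\top$ denotes the conjugate transpose, and $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^\top B)$.

For each scale $i=1,\dots,L$, let $P_i$ be a partition of the entries of an $M\times N$ matrix into blocks. For $b\in P_i$, the operator $R_b$ arranges the entries of block $b$ as an $m_i\times n_i$ matrix. Blocks of different scales are regarded as distinct, and no relation between the partitions is needed. Write $\|\cdot\|_{\rm nuc}$ for the sum of the singular values and $\|\cdot\|_{\rm msv}$ for the largest one, and set

$$
\|A\|_{(i)}=\sum_{b\in P_i}\|R_b(A)\|_{\rm nuc},\qquad
\|A\|_{(i)}^*=\max_{b\in P_i}\|R_b(A)\|_{\rm msv}.
$$

These norms are dual:

$$
\|A\|_{(i)}=\max\big\{\langle Z,A\rangle:\ \|Z\|_{(i)}^*\le 1\big\}. \tag{1}
$$

Indeed, if $R_b(A)=\sum_k\sigma_ku_kv_k^\top$ is a reduced singular value decomposition (SVD), then block $b$ contributes $\sum_k\sigma_k\operatorname{Re}(u_k^\top R_b(Z)v_k)\le\sum_k\sigma_k$ to $\langle Z,A\rangle$. Equality holds for $R_b(Z)=\sum_ku_kv_k^\top$.

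Given $Y=\sum_{i=1}^LX_i$ and weights $\lambda_i>0$, the components $\{X_i\}_{i=1}^L$ are estimated by the convex program

$$
\underset{X_1',\dots,X_L'}{\text{minimize}}\quad\sum_{i=1}^L\lambda_i\|X_i'\|_{(i)}
\qquad\text{subject to}\quad\sum_{i=1}^LX_i'=Y. \tag{2}
$$

## III. Theoretical Analysis for Exact Decomposition

In this section, we describe the tangent spaces in coordinates, recall the coherence parameters, and state the theorem.

### A. Tangent spaces of the block-wise low rank components

For $b\in P_i$, let $R_b(X_i)=U_bS_bV_b^\top$ be a reduced SVD, of rank $r_b$. The tangent space $T_i$ consists of the matrices $H$ such that, for every $b\in P_i$,

$$
R_b(H)=U_bC_b^\top+D_bV_b^\top\quad\text{for some matrices }C_b,\ D_b .
$$

Complete $U_b$ and $V_b$ to unitary matrices $\bar U_b$ and $\bar V_b$, and write $[A]_b=\bar U_b^\top R_b(A)\bar V_b$. This change of coordinates preserves the inner products and singular values of blocks. Splitting the rows and columns after the first $r_b$, we have

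$$
[X_i]_b=\begin{pmatrix}S_b&0\\0&0\end{pmatrix},
\qquad
H\in T_i\iff[H]_b=\begin{pmatrix}*&*\\ *&0\end{pmatrix}\ \text{ for all }b\in P_i. \tag{3}
$$

Some of the four corners are empty when $r_b=0$ or $r_b=\min(m_i,n_i)$. These cases need no separate treatment.

### B. Incoherence

For $i\neq j$, the coherence parameter of [1], [3] is

$$
\mu_{ij}=\max\big\{\|H\|_{(i)}^*:\ H\in T_j,\ \|H\|_{(j)}^*\le1\big\}. \tag{4}
$$

### C. Main Result

**Theorem III.1.** *Suppose that the positive weights $\{\lambda_i\}_{i=1}^L$ satisfy*

$$
\sum_{j\ne i}\mu_{ij}\frac{\lambda_j}{\lambda_i}<\frac12\qquad\text{for }i=1,\dots,L. \tag{5}
$$

*Then $\{X_i\}_{i=1}^L$ is the unique minimizer of (2). More precisely, the numbers $c_i=\lambda_i-2\sum_{j\ne i}\mu_{ij}\lambda_j$ are positive, and whenever $\sum_i\Delta_i=0$,*

$$
\sum_{i=1}^L\lambda_i\|X_i+\Delta_i\|_{(i)}\ \ge\ \sum_{i=1}^L\lambda_i\|X_i\|_{(i)}+\sum_{i=1}^Lc_i\|\Delta_i\|_{(i)}. \tag{6}
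$$

For $L=2$, condition (5) reads $2\mu_{12}<\lambda_1/\lambda_2<1/(2\mu_{21})$, with $1/0=\infty$. Such weights exist exactly when $\mu_{12}\mu_{21}<1/4$. The uniqueness statement and this special case make up Theorem V.1 of [3], and inequality (6) is additional. Appendix A contains the proof.

## IV. Theoretical Analysis for Approximate Decomposition

The same calculation controls the solution of (2) when the data are perturbed.

**Corollary IV.1.** *Assume (5), and let $Y=\sum_iX_i+W$ for an arbitrary matrix $W$. Then every minimizer $\{\hat X_i\}_{i=1}^L$ of (2) satisfies*

$$
\sum_{i=1}^Lc_i\|\hat X_i-X_i\|_{(i)}\le3\sum_{i=1}^L\lambda_i\|W\|_{(i)}.
$$

Appendix B contains the proof. This bound is distinct from the result in [3, Section VI], which concerns a different program with spikiness constraints and is not treated here.

## V. Discussion

The proof in Appendix A also closes a gap in the original argument. Let $\mathcal P_{T_i}$ be the orthogonal projection onto $T_i$. The recursion in [3, Appendix A] uses the inequality $\|\mathcal P_{T_i}(A)\|_{(i)}^*\le\|A\|_{(i)}^*$, stated in the first lemma of that appendix. It fails already for a single $2\times2$ block. Take

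$$
X_i=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
A=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad
\mathcal P_{T_i}(A)=\begin{pmatrix}1&1\\1&0\end{pmatrix}.
$$

Then $\|A\|_{\rm msv}=\sqrt2$, whereas $\|\mathcal P_{T_i}(A)\|_{\rm msv}=(1+\sqrt5)/2>\sqrt2$.

The inequality does hold with an extra factor of 2. With that factor, the recursion bounds the part of the certificate orthogonal to $T_i$ by $\lambda_i\theta/(1-2\theta)$, where $\theta$ is the largest of the sums in (5). This gives recovery only for $\theta<1/3$. Our proof never estimates $\mathcal P_{T_i}$, and it shows that the theorem is true as Ong and Lustig stated it.

In particular, it confirms their threshold $1/4$ for low rank + sparse decomposition, compared with $1/6$ in [1], although [1] allows a wider range of weights when $\mu_{12}\mu_{21}$ is small. With one block per scale and equal weights, it also relaxes the threshold $1/(3L-2)$ of [5] to $1/(2L-2)$.

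## Appendix A: Proof of Theorem III.1

We first prove an inequality for one scale and then sum it over the scales.

**Lemma A.1.** *For every scale $j$ and every matrix $\Delta$, there is an $H\in T_j$ with $\|H\|_{(j)}^*\le2$ such that*

$$
\|X_j+\Delta\|_{(j)}\ \ge\ \|X_j\|_{(j)}+\|\Delta\|_{(j)}+\langle H,\Delta\rangle .
$$

*Proof.* By (1), choose $Z$ with $\|Z\|_{(j)}^*\le1$ and $\langle Z,\Delta\rangle=\|\Delta\|_{(j)}$. Define $G$ on each block $b\in P_j$ by

$$
[G]_b=\begin{pmatrix}I_{r_b}&0\\0&Z_{22}\end{pmatrix},
\qquad\text{where}\quad
[Z]_b=\begin{pmatrix}Z_{11}&Z_{12}\\Z_{21}&Z_{22}\end{pmatrix}.
$$

As a submatrix of $[Z]_b$, the corner $Z_{22}$ has spectral norm at most 1, so $\|G\|_{(j)}^*\le1$. Hence $H=G-Z$ satisfies $\|H\|_{(j)}^*\le2$. By (3), we have $H\in T_j$ and $\langle G,X_j\rangle=\sum_{b\in P_j}\operatorname{tr}S_b=\|X_j\|_{(j)}$. Using (1) again,

$$
\|X_j+\Delta\|_{(j)}\ \ge\ \langle G,X_j+\Delta\rangle=\|X_j\|_{(j)}+\|\Delta\|_{(j)}+\langle H,\Delta\rangle .\qquad\blacksquare
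$$

*Proof of Theorem III.1.* The feasible points of (2) are the tuples $\{X_i+\Delta_i\}_{i=1}^L$ with $\sum_i\Delta_i=0$. For each $j$, let $H_j$ be the matrix given by Lemma A.1 for $\Delta_j$. By (4), $\|H_j\|_{(i)}^*\le2\mu_{ij}$ for $i\ne j$. Therefore, by (1),

$$
\langle H_j,\Delta_j\rangle=-\sum_{i\ne j}\langle H_j,\Delta_i\rangle\ \ge\ -2\sum_{i\ne j}\mu_{ij}\|\Delta_i\|_{(i)}. \tag{7}
$$

Insert (7) into the lemma, multiply by $\lambda_j$, and sum over $j$:

$$
\sum_{j=1}^L\lambda_j\Big(\|X_j+\Delta_j\|_{(j)}-\|X_j\|_{(j)}\Big)
\ \ge\ \sum_{i=1}^L\Big(\lambda_i-2\sum_{j\ne i}\mu_{ij}\lambda_j\Big)\|\Delta_i\|_{(i)} .
$$

This is (6). By (5), the right side is positive unless every $\Delta_i$ is zero. $\blacksquare$

## Appendix B: Proof of Corollary IV.1

Put $\Delta_i=\hat X_i-X_i$, so that $\sum_i\Delta_i=W$. The identity in (7) gains the term $\langle H_j,W\rangle\ge-2\|W\|_{(j)}$. Summing as before gives

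$$
\sum_ic_i\|\Delta_i\|_{(i)}\le\sum_i\lambda_i\Big(\|\hat X_i\|_{(i)}-\|X_i\|_{(i)}\Big)+2\sum_i\lambda_i\|W\|_{(i)}.
$$

The tuple $(X_1+W,X_2,\dots,X_L)$ is feasible. By the minimality of $\{\hat X_i\}_{i=1}^L$ and the triangle inequality, the first sum on the right is therefore at most $\lambda_1\|W\|_{(1)}$. $\blacksquare$

## References

[1] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo, and A. S. Willsky, "Rank-sparsity incoherence for matrix decomposition," *SIAM J. Optim.*, vol. 21, no. 2, 2011. arXiv:0906.2220.

[2] E. J. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?" *J. ACM*, vol. 58, no. 3, 2011. arXiv:0912.3599.

[3] F. Ong and M. Lustig, "Beyond low rank + sparse: Multi-scale low rank matrix decomposition," *IEEE J. Sel. Topics Signal Process.*, vol. 10, no. 4, 2016. arXiv:1507.08751.

[4] J. Wright, A. Ganesh, K. Min, and Y. Ma, "Compressive principal component pursuit," arXiv:1202.4596, 2012.

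[5] C. Li, M. E. Khan, Z. Sun, G. Niu, B. Han, S. Xie, and Q. Zhao, "Beyond unfolding: Exact recovery of latent convex tensor decomposition under reshuffling," in *Proc. AAAI*, 2020. arXiv:1805.08465.

[6] D. Hsu, S. M. Kakade, and T. Zhang, "Robust matrix decomposition with outliers," arXiv:1011.1518, 2010.

[7] D. L. Donoho and X. Huo, "Uncertainty principles and ideal atomic decomposition," *IEEE Trans. Inf. Theory*, vol. 47, no. 7, 2001.

[8] D. L. Donoho and G. Kutyniok, "Microlocal analysis of the geometric separation problem," arXiv:1004.3006, 2010.

[9] V. T. Do, "Multi-component separation, inpainting and denoising with recovery guarantees," arXiv:2202.02806, 2022.

[10] S. Oymak and B. Hassibi, "New null space results and recovery thresholds for matrix rank minimization," arXiv:1011.6326, 2010.

[11] S. Oymak, K. Mohan, M. Fazel, and B. Hassibi, "A simplified approach to recovery conditions for low rank matrices," arXiv:1103.1178, 2011.

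[12] A. Juditsky, F. Kılınç Karzan, and A. Nemirovski, "On unified view of nullspace-type conditions for recoveries associated with general sparsity structures," arXiv:1207.1119, 2012.

[13] G. A. Watson, "Characterization of the subdifferential of some matrix norms," *Linear Algebra Appl.*, vol. 170, 1992.
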